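# The Value of Temporal Contrast: Sample Complexity of Online Reinforcement Learning with Decoupled Encoders

Claude

*Autonomous unpublished manuscript*

## Abstract

Contrastive UCB (Qiu et al., 2022) learns a low-rank Markov decision process (MDP) by fitting two encoders jointly to consecutive states. Its negative samples come from a distribution that dominates every transition up to a factor $\kappa$, and its guarantee is quadratic in $\kappa$. We determine how much the joint fit is worth. Call a learner *decoupled* if it never optimizes two encoders at once on states from different steps. It may otherwise minimize any objective exactly.

We construct rank-two MDPs on which every decoupled black-box learner needs $\Omega(\kappa|\mathcal A|H^2\log|\mathcal F|/\varepsilon^2)$ episodes, unless its oracle cost is $|\mathcal F|^{\Omega(1)}$. On the same MDPs, the contrastive loss needs a factor $\kappa$ fewer episodes. We then give a decoupled algorithm that solves every instance of the model in $\widetilde{\mathcal O}(\kappa|\mathcal A|H^6(d+\log|\Phi|)/\varepsilon^2)$ episodes. Thus the guarantee of Contrastive UCB can be improved by a factor $\kappa$ with no temporal contrastive loss, and a sublinear dependence on $\kappa$ requires a joint temporal fit. Both bounds extend to zero-sum Markov games.

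## 1 Introduction

Many reinforcement learning (RL) methods train a state encoder with an auxiliary loss. A temporal contrastive loss fits a state-action encoder $\phi\in\Phi$ and a next-state encoder $\psi\in\Psi$ together, so that $\phi^\top\psi$ separates true transitions from negative samples. Other methods avoid this joint optimization. Temporal-difference learning regresses on frozen values, and SPR (Schwarzer et al., 2021) predicts the output of a frozen target encoder.

Qiu et al. (2022) asked whether contrastive learning makes RL more sample efficient, and proved a polynomial bound for their algorithm Contrastive UCB. That bound depends on $\kappa=\sqrt d/C_{\mathcal S}^-$, where $d$ is the feature dimension and $C_{\mathcal S}^-$ is a lower bound on the negative sampling density. They interpret $C_{\mathcal S}^-$ as measuring the difficulty of contrastive learning. Their experiments replace the contrastive loss by SPR. Neither the theorem nor the experiments show whether the joint optimization is needed, which suggests the following question:

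*Given the same encoder classes and the same negative sampler, how many episodes does a learner lose by never fitting two encoders jointly across time?*

There are two difficulties. A lower bound must cover every auxiliary objective, including objectives built adaptively from rewards and earlier fits. An upper bound must explore without learning the dynamics, and its negative samples are bare states from which it cannot act. We address both and find that the loss is linear in $\kappa$.

**Contribution.** Write $A=|\mathcal A|$ and $|\mathcal F|=|\Phi||\Psi|$. For $\varepsilon\le1$ and constant confidence, our results compare with Contrastive UCB as follows.

| Result | Learner | Instances | Episodes $\times\ \varepsilon^2$ |
|---|---|---|---|
| Qiu et al. | contrastive | all | $\widetilde{\mathcal O}\big([\kappa^2(H^4d^3A+H^4d^2A^2+H^6dA)+H^6d^3]\log\lvert\mathcal F\rvert\big)$ |
| Theorem 3.1 | any decoupled | hard family | $\Omega(\kappa H^2A\log\lvert\mathcal F\rvert)$ |
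| Theorem 3.2 | contrastive | hard family | $\mathcal O(H^2A\log\lvert\mathcal F\rvert)$ |
| Theorem 3.3 | decoupled | all | $\widetilde{\mathcal O}\big(\kappa H^6A(d+\log\lvert\Phi\rvert)\big)$ |

First, Theorems 3.1 and 3.2 give an unconditional separation in episodes by a factor $\kappa$, which can be exponential in $H$. Second, Theorem 3.3 matches the lower bound in $\kappa$, $A$, $\log|\Phi|$ and $\varepsilon$ simultaneously, up to logarithms, when $\log|\Phi|\gtrsim d$. It never uses $\Psi$. Finally, we extend the results to Markov games. The bounds do not match in $H$.

**Related Work.** Low-rank MDPs can be learned by maximum likelihood (Agarwal et al., 2020; Uehara et al., 2022) or by ranking-based contrastive estimation (Zhang et al., 2022). Misra et al. (2020) use contrastive learning in Block MDPs. Huang and Cheng (2026) attain the near-minimax rate $\widetilde{\mathcal O}(H^4dA\log|\mathcal F|/\varepsilon^2)$ with a likelihood oracle over normalized kernels. All of these oracles couple consecutive steps, as does the minimax oracle of Mhammedi et al. (2023). Theorem 3.1 shows that decoupled learners cannot attain a rate free of $\kappa$. Hybrid RL (Song et al., 2023) needs only regression, but its auxiliary data are full transitions.

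The closest lower bound is due to Golowich, Moitra and Rohatgi (2024). Assuming pseudorandom permutations, they show that an approximate regression oracle does not suffice for efficient RL in Block MDPs. Our lock uses their idea of open-loop indistinguishability. Rohatgi and Foster (2025) show that two-context regression is a minimal oracle for reward-free RL in Block MDPs. They also give cryptographic evidence that one-context regression is insufficient in low-rank MDPs, even with resets. These results concern polynomial-time reducibility. Our lower bound allows exact minimization of arbitrary objectives and unlimited negative samples, and it gives an episode count that an algorithm matches.

Our algorithm borrows several tools. Collecting disagreements on unlabeled data is the idea of Rejectron (Goldwasser et al., 2020). Our weights are in the spirit of the inverse-density objectives of Agarwal et al. (2014) and Amortila et al. (2024). The policy update is the reward-weighted update of Dayan and Hinton (1997). The use of logarithmic losses follows Zhang (2006) and Foster and Krishnamurthy (2021).

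## 2 Preliminaries

**Single-Agent MDP.** An episode starts at a fixed state $s_1$ and has $H$ steps. At step $h$, the pair $z_h=(s_h,a_h)$ earns a known reward $r_h(z_h)\in[0,1]$, and $s_{h+1}\sim\mathbb P_h(\cdot|z_h)$. We write $V_h^\pi$ and $Q_h^\pi$ for the value functions, $\mathbb P_hV(z)$ for the conditional mean of $V(s_{h+1})$, and $\rho(g)$ for $\int g\,d\rho$. A policy is $\varepsilon$-optimal if its value at $s_1$ is within $\varepsilon$ of the best. We assume $A\ge2$.

**Zero-Sum Markov Game.** In a Markov game, $z=(s,a,b)$, where $b\in\mathcal B$ is chosen by a minimizing player. The pair $(\pi,\nu)$ is an $\varepsilon$-approximate Nash equilibrium if $\max_{\pi'}V_1^{\pi',\nu}(s_1)-\min_{\nu'}V_1^{\pi,\nu'}(s_1)\le\varepsilon$. An MDP is the case $|\mathcal B|=1$.

**Low-Rank Transition Kernel.** The learner can draw negative samples from a distribution $q$ on $\mathcal S$ at no cost.

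**Assumption 2.1.** *There are finite classes $\Phi,\Psi$ of $\mathbb R^d$-valued encoders, with $\|\phi(z)\|_2\le1$ and $\|\psi(s')\|_2\le\kappa$, such that for every $h$,*
$$\mathbb P_h(ds'|z)=\phi_h^*(z)^\top\psi_h^*(s')\,q(ds')\quad\text{for some }\phi_h^*\in\Phi,\ \psi_h^*\in\Psi.$$

The assumptions of Qiu et al. imply Assumption 2.1 with $\kappa=\sqrt d/C_{\mathcal S}^-$. Note that $\kappa\ge1$ always holds.

**Optimization Oracle.** The learner is a black-box algorithm. It receives each environment state or negative sample as a fresh opaque token. It can evaluate rewards on tokens for free, and it obtains all other information about them through queries.

**Definition 2.2 (Decoupled Learner).** *A query specifies a finite set of tokens, an integer $k\ge1$, and a loss for each $k$-tuple of encoders from $\Phi\cup\Psi$. The loss of a tuple is any measurable, extended-real function of the values of those $k$ encoders on the tokens, at all actions. The oracle returns a tuple of least loss, breaking ties in a fixed order, together with these values. The query costs $k$.*

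*A query is* coupled *if $k\ge2$ and its tokens include environment states from two different steps. A learner is* decoupled with budget $M$ *if it makes no coupled query, and its total cost during training and one episode of its output policy is at most $M$.*

The losses may depend on anything the learner has already computed. Decoupled queries include evaluating an encoder, agnostic regression with any prediction head, and fitting against a frozen target. They also include each half-step of alternating minimization of the contrastive loss
$$\sum_{(z,s',y)}\Big[y\log\big(1+1/f(z,s')\big)+(1-y)\log\big(1+f(z,s')\big)\Big],\qquad f=\phi^\top\psi.\tag{1}$$
Here $y$ is a fair coin, and $s'$ is the true next state if $y=1$ and a negative sample otherwise. Contrastive UCB minimizes (1) jointly over $\Phi\times\Psi$, which is a coupled query with $k=2$.

## 3 Decoupled Learning for Single-Agent MDP

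### 3.1 Hard Instances

Fix $\kappa\ge4$ and let $D=2+\lfloor\log_2\kappa\rfloor$. Take $H\ge2D$, $0<\varepsilon\le H/8$, and an integer $N\ge(20\kappa A)^8$. Set
$$p_h=2^{2-h},\qquad \beta=\frac{p_D}{A}\in\Big[\frac1{\kappa A},\frac2{\kappa A}\Big],\qquad \Delta=\frac{2\varepsilon}{H-D}\le\frac{4\varepsilon}H\le\frac12 .$$

A state is a point of the unit cube with coordinates $x_0$ and $x_{h,i}$, for $2\le h\le D$ and $i\in[N]$. The distribution $q$ is uniform. Let $Y(s)=\mathbf 1\{x_0<1/2\}$. The reward is $Y(s)$ at steps $h>D$ and zero before.

The actions are $0,\dots,A-1$, and each has a *key interval* at each step $2\le h\le D$:

- For $h<D$, $J_h(a)$ is $[0,p_h/2)$ if $a$ is even and $[p_h/2,p_h)$ if $a$ is odd.
- For $h=D$, $J_D(a)=[a\beta,(a+1)\beta)$.

The length of $J_h(a)$ is $m_h$, where $m_h=p_{h+1}$ for $h<D$ and $m_D=\beta$. Let $\chi_{h,i}(s,a)=\mathbf 1\{x_{h,i}\in J_h(a)\}$. The classes $\Phi$ and $\Psi$ consist of
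$$\phi_\circ=(\tfrac12,\tfrac12),\qquad\phi_\bullet=(Y,1-Y),\qquad\psi_\bullet=(2Y,2-2Y),$$
$$\phi_{h,i}=(\chi_{h,i},1-\chi_{h,i})\quad(2\le h<D),\qquad\phi_{D,i}=(\tfrac12+\Delta\chi_{D,i},\tfrac12-\Delta\chi_{D,i}),$$
$$\psi_{h,i}=\Big(\frac{\mathbf 1\{x_{h,i}<p_h\}}{p_h},\frac{\mathbf 1\{x_{h,i}\ge p_h\}}{1-p_h}\Big)\quad(3\le h\le D).$$

For $I=(I_2,\dots,I_D)\in[N]^{D-1}$, the MDP $\mathcal M_I$ uses the following pairs.

| Step | $h=1$ | $2\le h<D$ | $h=D$ | $h>D$ |
|---|---|---|---|---|
| $(\phi_h^*,\psi_h^*)$ | $(\phi_\circ,\psi_\bullet)$ | $(\phi_{h,I_h},\psi_{h+1,I_{h+1}})$ | $(\phi_{D,I_D},\psi_\bullet)$ | $(\phi_\bullet,\psi_\bullet)$ |

Assumption 2.1 holds with $d=2$. Since $D\le\kappa\le N^{1/8}$, we have $\log|\mathcal F|=\Theta(\log N)$.

Call $s_h$ *alive* if $x_{h,I_h}<p_h$. The state $s_2$ is alive, and the agent stays alive exactly when its key interval contains $x_{h,I_h}$. The lock is *opened* if $\chi_{D,I_D}(z_D)=1$. This raises the probability of the rewarding half of the cube from $1/2$ to $1/2+\Delta$. An agent that knows $I$ always opens the lock, so
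$$\max_{\pi'}V_1^{\pi'}(s_1)-V_1^\pi(s_1)=2\varepsilon\big(1-\Pr\nolimits_\pi(\text{lock opened})\big).\tag{2}$$

### 3.2 Algorithm

Our decoupled algorithm uses the negative samples to locate regions where predictors that agree on the collected data can still disagree. For a batch size $n\ge3$ and $\delta\in(0,1)$, set
$$T=\lceil H\log A\rceil,\quad L=2\log|\Phi|+2d\log(3\kappa n)+\log\frac{8HT}\delta,\quad\eta=\frac Ln,\quad\alpha=\sqrt{\kappa AH\eta}.$$

**Function Class.** Let $\Theta$ be a $1/n$-net of the ball of radius $\kappa$ in $\mathbb R^d$, with $|\Theta|\le(3\kappa n)^d$. Let $\mathcal G$ consist of the functions $\phi^\top\theta+1/n$ clipped to $[1/n,1]$, for $\phi\in\Phi$ and $\theta\in\Theta$. Define
$$\mathsf d(f,f')=(\sqrt f-\sqrt{f'})^2,\qquad\mathcal T=\{\mathsf d(f,f'):f,f'\in\mathcal G\}.$$
For a set $\mathcal D$ of episodes, $\mathrm{Fit}_h(\mathcal D,V)$ is a minimizer over $f\in\mathcal G$ of $\sum_{\mathcal D}[f(z_h)-V(s_{h+1})\log f(z_h)]$.

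**Reference Measures.** Let $\mu_1=\delta_{s_1}\times\mathrm{Unif}(\mathcal A)$, and let $\mu_h=q\times\mathrm{Unif}(\mathcal A)$ for $h\ge2$. We obtain $\hat\mu_h$ by replacing $q$ with the empirical law of $n^2$ negative samples.

**Algorithm 1 (Decoupled Exploration).** All value functions at step $H+1$ are zero.

1. Draw the negative samples, and let $\pi^1$ be uniform.
2. For $t=1,\dots,T$, run $\pi^t$ for two batches of $n$ episodes. Let $\hat\rho_h^t$ be the empirical law of $z_h$ in the first batch, and let $\mathcal D^t$ be the second batch. For $h=H,\dots,1$:
   - **(a)** Start from $w\equiv1$. While some $g\in\mathcal T$ has $\hat\mu_h(g/w)>\hat\rho_h^t(g)+\eta$, replace $w$ by $w+g$. Call the result $w_h^t$.
   - **(b)** Set $f_h^t=\mathrm{Fit}_h(\mathcal D^t,V_{h+1}^t)$ and $Q_h^t=\min\{1,f_h^t+\alpha w_h^t\}$.
   - **(c)** Set $V_h^t(s)=\sum_a\pi_h^t(a|s)Q_h^t(s,a)$ and $\pi_h^{t+1}(a|s)=\pi_h^t(a|s)Q_h^t(s,a)/V_h^t(s)$.
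3. For $h=H,\dots,1$, set $\hat f_h=\mathrm{Fit}_h(\bigcup_t\mathcal D^t,\hat V_{h+1})$, $\hat Q_h=\min\{1,r_h/H+\hat f_h\}$, and $\hat V_h=\max_a\hat Q_h(\cdot,a)$.
4. Return the greedy policy $\hat\pi$ of $\hat Q$.

Each test in (a) is one query with $k=2$, on step-$h$ states and negative samples only. The heads $\theta$ are optimized inside the loss. Fits and evaluations have $k=1$, so the algorithm is decoupled. It uses $K=2Tn$ episodes.

### 3.3 Main Results for Single-Agent MDP Setting

**Theorem 3.1 (Lower Bound).** *Take the parameters of Section 3.1. Suppose a decoupled learner has budget $\sqrt N$, draws any number of negative samples, and uses*
$$K\le\frac{\kappa AH^2\log N}{2048\,\varepsilon^2}$$
*episodes. Then for some $I$, its output is $\varepsilon$-optimal in $\mathcal M_I$ with probability less than $1/2$.*

**Theorem 3.2 (Contrastive Learning on the Hard Instances).** *There is a learner that minimizes (1) $D-1$ times, otherwise only evaluates encoders, and finds an optimal policy of every $\mathcal M_I$ with probability at least $1-\delta$. It uses $\mathcal O\big((\log\kappa+AH^2/\varepsilon^2)\log(|\mathcal F|/\delta)\big)$ episodes.*

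**Theorem 3.3 (Upper Bound).** *Under Assumption 2.1, Algorithm 1 has budget $\mathcal O(HK^2)$, and with probability at least $1-\delta$,*
$$\max_\pi V_1^\pi(s_1)-V_1^{\hat\pi}(s_1)\lesssim\sqrt{\kappa AH^5L/n}\cdot\log^3n .$$
*Hence $K=\widetilde{\mathcal O}\big(\kappa AH^6(d+\log(|\Phi|/\delta))/\varepsilon^2\big)$ episodes suffice for an $\varepsilon$-optimal policy.*

The budget in Theorem 3.3 is polylogarithmic in $|\Phi|$. For large $N$, Algorithm 1 is therefore among the learners covered by Theorem 3.1.

**Remark 3.4.** The hard instances satisfy the original assumptions of Qiu et al. with $C_{\mathcal S}^-=1$, after padding the features to dimension $\lceil\kappa^2\rceil$.

They also cover small $C_{\mathcal S}^-$. Let $\kappa=\sqrt d/(2C_{\mathcal S}^-)$, and suppose $\sqrt d\ge4D$. Put $v=\max\{1,2\max_h\|\psi_h^*\|_2/\sqrt d\}$. At most $D$ distinct encoders $\psi_h^*$ occur, and each has $q(\|\psi_h^*\|_2)=2$, so $1\le q(v)\le2$. Take $v\,dq/q(v)$ as the unit volume measure, which changes nothing that a black-box learner sees. Then $q$ has density $q(v)/v\ge C_{\mathcal S}^-$, and the next-state features $q(v)\psi_h^*/v$ have norm at most $\sqrt d$. So the factor $1/C_{\mathcal S}^-$ is necessary for decoupled learners.

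## 4 Decoupled Learning for Markov Game

### 4.1 Algorithm

Steps 1 and 2 of Algorithm 1 do not use the reward. We run them with $\mathcal A\times\mathcal B$ as the action set, so that $A$ stands for $|\mathcal A||\mathcal B|$. In Step 3, $\hat V_h(s)$ is the value of the matrix game $\hat Q_h(s,\cdot,\cdot)$. The output $(\hat\pi_h(\cdot|s),\hat\nu_h(\cdot|s))$ is a saddle point of that game.

### 4.2 Main Result for Markov Game Setting

**Theorem 4.1 (Sample Complexity).** *Under Assumption 2.1, this decoupled algorithm returns an $\varepsilon$-approximate Nash equilibrium with probability at least $1-\delta$ after*
$$\widetilde{\mathcal O}\big(\kappa|\mathcal A||\mathcal B|H^6(d+\log(|\Phi|/\delta))/\varepsilon^2\big)$$
*episodes. Conversely, Theorem 3.1 holds for equilibrium learning with $A=\max\{|\mathcal A|,|\mathcal B|\}$.*

The corresponding bound of Qiu et al. is quadratic in both $\kappa$ and $|\mathcal A||\mathcal B|$. Our two bounds match in $\kappa$ but leave a gap in the number of actions.

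## 5 Theoretical Analysis

This section states the key lemmas and explains how they fit together. Complete proofs are in the appendices.

### 5.1 Analysis for the Lower Bound

Draw $I$ uniformly. Run the learner, and then run its output policy in a test episode that ends after the action at step $D$. An oracle answer is an *$h$-hit* if the query contains a step-$h$ state and some returned encoder reads the coordinate $x_{h,I_h}$. A *hit* is an $h$-hit for some $h$.

**Lemma 5.1 (True Encoders Stay Hidden).** *Under the conditions of Theorem 3.1, a hit occurs with probability at most $1/20$.*

**Proof Sketch of Theorem 3.1.** An uninformed agent survives each step before $D$ with probability $1/2$. The alive set shrinks at exactly the same rate. So each state, viewed alone, has law $q$, and its informative coordinate looks like the $N-1$ others. A decoupled query can identify that coordinate only through the reward, which supplies $\mathcal O(\Delta^2\beta)$ nats per episode. About $\log N$ nats are needed. Without a hit, the lock is rarely opened, and (2) applies.

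The loss (1) instead detects the dependence between $x_{h,I_h}$ and $x_{h+1,I_{h+1}}$ in consecutive states. It therefore opens the lock one step at a time.

### 5.2 Analysis for the Upper Bound

Let $\ell=\log n$, and let $\rho_h^t$ be the law of $z_h$ under $\pi^t$. Define
$$u_h^t=\mathbb P_hV_{h+1}^t,\qquad\zeta_h^t=\mathsf d(f_h^t,u_h^t),\qquad\hat\zeta_h=\mathsf d(\hat f_h,\mathbb P_h\hat V_{h+1}),\qquad\frac1{\bar w_h}=\frac1T\sum_{t=1}^T\frac1{w_h^t}.$$
The symbol $\mathbb E_\pi$ refers to a fresh episode. Inside it, functions with index $h$ are evaluated at step $h$.

**Lemma 5.2 (Error Transfer).** *With probability at least $1-\delta$, for all $t$, $h$ and policies $\pi$,*
$$\rho_h^t(w_h^t)\le5\ell,\quad\rho_h^t(\zeta_h^t)\le6\eta,\quad\mathbb E_\pi\frac{\zeta_h^t}{w_h^t}\le\frac{144\alpha^2}H,\quad\mathbb E_\pi\frac{\hat\zeta_h}{\bar w_h}\le\frac{144\alpha^2}H.$$

**Lemma 5.3 (Exploration).** *Suppose $\alpha\le1$ and the event of Lemma 5.2 holds. There is a stopping time $\tau\in[H+1]$ of the sequence $z_1,z_2,\dots$ such that every policy satisfies*
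$$\Pr\nolimits_\pi(\tau\le H)+\mathbb E_\pi\sum_{h<\tau}\alpha\bar w_h\lesssim H\alpha\ell^3 .$$

**Proof Sketch of Theorems 3.3 and 4.1.** The prediction error in Step 3 is at most $\alpha\bar w_h+\hat\zeta_h/(\alpha\bar w_h)$. Lemma 5.2 controls the second term by a change of measure to $\mu_h$, which costs $\kappa A$. Each $w_h^t$ is known to be small only under $\pi^t$, and a second change of measure would make the bound quadratic in $\kappa$. Lemma 5.3 avoids this by applying the Bellman equation to the geometric mean of $V_h^1,\dots,V_h^T$.

## 6 Conclusion

In the model of Qiu et al., the optimal dependence of decoupled learners on $\kappa$ is linear, and the temporal contrastive loss can remove this factor entirely. A guarantee for contrastive RL therefore shows an advantage in $\kappa$ over decoupled learning only if it is sublinear in $\kappa$.

Our lower bound concerns black-box access to the encoders. It does not address methods that exploit their internal structure. We leave open the horizon exponent, which lies between $2$ and $6$, and the action dependence in Markov games.

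## A Theoretical Analysis for the Hard Instances

We may assume that the learner plays exactly $K$ training episodes. We may also assume that it respects its budget and makes no coupled query on every sequence of answers, by suppressing offending queries.

### A.1 Lemmas

For $h\in\{0,2,\dots,D\}$, define the *censored run* $\mathsf R_h$. It has the same learner and environment as the real run. Its oracle ignores every tuple that would produce a $j$-hit with $j\ne h$. Some tuple always remains, for example copies of $\phi_\circ$. In particular, $\mathsf R_0$ has no hits.

**Lemma A.1.** *In the real run,*
$$\Pr(\text{hit})\le\sum_{h=2}^D\Pr\nolimits_{\mathsf R_h}(h\text{-hit}),$$
$$\Pr(\text{test opens the lock})\le\Pr\nolimits_{\mathsf R_0}(\text{test opens the lock})+\Pr(\text{hit}).$$

*Proof.* The answer to a decoupled query is an $h$-hit for at most one $h$. Indeed, either it is a single encoder, which reads at most one coordinate, or the query contains environment states from at most one step.

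Give all runs the same randomness. Removing tuples does not change a minimizer that is not removed. So all runs agree until the first hit of the real run. If that hit is an $h$-hit, it also occurs in $\mathsf R_h$. Both claims follow. ∎

In $\mathsf R_h$, call the coordinate $x_{j,I_j}$ of a step-$j$ state *hidden* when $j\ne h$. All other coordinates of environment states and negative samples are *visible*, whether or not the learner reads them. The *visible history* consists of these coordinates and the learner's randomness so far. Every answer and action is a function of the visible history and $(I_j)_{j\ne h}$.

**Lemma A.2.** *Let $2\le h\le D$. In each episode of $\mathsf R_h$, the following hold conditionally on $I$ and the preceding visible history.*

1. *The visible coordinates of each of $s_2,\dots,s_D$ are independent and uniform.*
2. *$Y(s_{D+1})$ has mean $\frac12+\Delta\frac\beta{m_h}\chi_{h,I_h}(z_h)$.*
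3. *Given $Y(s_{D+1})$, each state from step $D+1$ on is uniform on the corresponding half of the cube.*

*In $\mathsf R_0$, each episode opens the lock with probability $\beta$.*

*Proof.* Let $\lambda_j$ be the probability that $s_j$ is alive, given $I$ and the visible history before $s_j$. Let $\lambda_{D+1}$ be the corresponding probability that the lock is opened.

Given that $s_j$ is alive, $x_{j,I_j}$ is uniform on $[0,p_j)$. Otherwise it is uniform on $[p_j,1]$. The other coordinates are uniform and independent of it and of the past.

If $j\ne h$, the visible part of $s_j$ and the action $a_j$ are thus conditionally independent of $x_{j,I_j}$. Every key interval has length $m_j$, so $\lambda_{j+1}=\lambda_jm_j/p_j$.

Since $\lambda_2=1=p_2$ and $m_j=p_{j+1}$ for $j<D$, we get $\lambda_h=p_h$. Hence $x_{h,I_h}$ is uniform on $[0,1]$, which proves the first claim. Next, $\lambda_{h+1}=\chi_{h,I_h}(z_h)$, and the remaining factors telescope to $\beta/m_h$. This proves the second claim. The third holds by construction. In $\mathsf R_0$ the recursion applies at every step and gives $\lambda_{D+1}=\beta$. ∎

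### A.2 Proof of Lemma 5.1

We use a truncated second moment. Fix $h\in\{2,\dots,D\}$ and $(I_j)_{j\ne h}$. Let $P_i$ be the law of the visible history of $\mathsf R_h$ when $I_h=i$. Let $P_\varnothing$ be the law of the process in Lemma A.2 with $Y(s_{D+1})$ replaced by a fair coin. It does not depend on $i$. All expectations below are under $P_\varnothing$.

Put $\gamma=2\Delta\beta/m_h\le1$. Let $\chi_i^k$ and $Y^k$ be the values of $\chi_{h,i}(z_h)$ and $Y(s_{D+1})$ in episode $k$. By Lemma A.2, the likelihood ratio $dP_i/dP_\varnothing$ after $k$ episodes is the martingale
$$\Lambda_i^k=\prod_{l\le k}\big(1+\gamma\chi_i^l(2Y^l-1)\big).$$
The test episode contributes no factor. Stop $\Lambda_i$ when it first exceeds $N^{1/4}$, and call the stopped process $\tilde\Lambda_i$. Let $Z_k=N^{-1}\sum_i(\tilde\Lambda_i^k)^2$. Then $Z_0=1$ and $\mathbb EZ_k\ge1$.

Condition on the first $k-1$ episodes. Let $\omega_i=(\tilde\Lambda_i^{k-1})^2$ if $i$ has not stopped, and let $\omega_i=0$ otherwise. Thus $\omega_i\le\sqrt N$. Since $Y^k$ is a fair coin, the conditional mean of $Z_k-Z_{k-1}$ is that of $(\gamma^2/N)\sum_i\omega_i\chi_i^k$. Whichever action is played at step $h$,
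$$\sum_i\omega_i\chi_i^k\le\max_aX_a,\qquad X_a=\sum_i\omega_i\mathbf 1\{x_{h,i}\in J_h(a)\}.$$
Each $X_a$ has conditional mean at most $m_hNZ_{k-1}$ and conditional variance at most $m_h\sum_i\omega_i^2\le m_hN^{3/2}Z_{k-1}$. The expected maximum is at most the largest mean plus the square root of the sum of the variances. By Jensen's inequality,
$$\mathbb EZ_k-\mathbb EZ_{k-1}\le\gamma^2\Big(m_h\mathbb EZ_{k-1}+\sqrt{Am_hN^{-1/2}\,\mathbb EZ_{k-1}}\Big)\le2\gamma^2m_h\,\mathbb EZ_{k-1}.$$
The last step uses $AN^{-1/2}\le1/(\kappa A)\le m_h$ and $\mathbb EZ_{k-1}\ge1$.

Now $2\gamma^2m_h\le8\Delta^2\beta\le256\varepsilon^2/(\kappa AH^2)$. The bound on $K$ therefore gives $\mathbb EZ_K\le N^{1/8}$. Changing measure at the stopping times,
$$\frac1N\sum_iP_i(i\text{ stops})=\frac1N\sum_i\mathbb E\big[\tilde\Lambda_i^K\mathbf 1\{i\text{ stops}\}\big]\le N^{-1/4}\,\mathbb EZ_K\le N^{-1/8}.$$

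Let $R$ be the set of $i$ such that some returned encoder reads $x_{h,i}$. The budget gives $|R|\le\sqrt N$, so
$$\frac1N\sum_iP_i(i\in R,\ i\text{ does not stop})\le N^{-3/4}\,\mathbb E|R|\le N^{-1/4}.$$
An $h$-hit implies $I_h\in R$. Hence $\Pr_{\mathsf R_h}(h\text{-hit})\le2N^{-1/8}$. By Lemma A.1 and $D\le\kappa$, a hit has probability at most $2\kappa N^{-1/8}\le1/(10A)\le1/20$. ∎

### A.3 Proof of Theorem 3.1

Since $\kappa\ge4$, we have $p_D\le1/4$ and $\beta\le1/8$. By Lemmas A.1, A.2 and 5.1, the test episode opens the lock with probability at most $1/8+1/20<1/4$.

By (2), an $\varepsilon$-optimal policy opens it with probability at least $1/2$. So the output is $\varepsilon$-optimal with probability less than $1/2$ on average over $I$, and hence for some $I$. ∎

The proof is unchanged if the coordinate projections are added to the encoders that can be queried. Reading raw coordinates at unit cost therefore does not help.

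### A.4 Proof of Theorem 3.2

The learner identifies $I_2,\dots,I_D$ in order. At stage $h$, it reaches step $h$ by maximizing the first entry of $\phi_{j,I_j}$ at each step $2\le j<h$. It then takes a uniform action. It collects $n_h$ labeled samples in this way, minimizes (1), and reads $I_h$ from the returned $\phi$.

Suppose the earlier stages succeeded. Then $s_h$ is alive, and $\chi=\chi_{h,I_h}(z_h)$ is Bernoulli with mean $m_h/p_h$. It is independent of the action and of all coordinates other than $x_{h,I_h}$.

Fix a pair $(\phi,\psi)$ with $\phi\ne\phi_{h,I_h}$, so that $\phi$ does not read $x_{h,I_h}$. Let $\sigma=f/(1+f)$ for $f=\phi^\top\psi$. Let $\sigma^*$ be the same quantity for the true pair. It is the conditional probability of $y=1$, and it has the form $\sigma^*_\chi(s')$. For an independent $s'\sim q$, conditioning on $(\phi(z_h),s')$ gives
$$\mathbb E_{z_h,\,s'\sim q}(\sigma-\sigma^*)^2\ge\mathrm{Var}(\chi)\,\inf_{s'}\big(\sigma_1^*(s')-\sigma_0^*(s')\big)^2=:c_h.$$

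For $h<D$, one of $\sigma_0^*(s'),\sigma_1^*(s')$ is zero and the other is at least $1/2$. Thus $c_h\ge1/16$. For $h=D$, the true $f$ is $1\pm2\Delta\chi$, so the difference is at least $\Delta/3$. Thus $c_D\ge\Delta^2/(18A)$.

Let $X$ be the loss of $(\phi,\psi)$ on one sample minus the loss of the true pair. The sampled $s'$ has conditional law at least $q/2$, so
$$\mathbb Ee^{-X/2}\le\mathbb E\Big[\sqrt{\sigma\sigma^*}+\sqrt{(1-\sigma)(1-\sigma^*)}\Big]\le1-\tfrac12\mathbb E(\sigma-\sigma^*)^2\le1-\frac{c_h}4.$$
By Markov's inequality, $(\phi,\psi)$ ties or beats the true pair with probability at most $e^{-n_hc_h/4}$. Take $n_h=\lceil4c_h^{-1}\log(D|\mathcal F|/\delta)\rceil$. A union bound over pairs and stages shows that $I$ is recovered with probability at least $1-\delta$. Summing the $n_h$ and using $D\le|\mathcal F|$ gives the episode count. ∎

## B Theoretical Analysis for Algorithm 1

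We treat MDPs and Markov games together. In Steps 1 and 2, an action means a joint action.

### B.1 Lemmas

**Lemma B.1.** *Under any policy, the law of $z_h$ is at most $\kappa A\mu_h$. Moreover, if $u=\mathbb P_hV$ with $0\le V\le1$, then some $f^\circ\in\mathcal G$ satisfies $u\le f^\circ\le u+2/n$.*

*Proof.* The first claim follows from $\mathbb P_h(\cdot|z)\le\kappa q$. For the second, $u=(\phi_h^*)^\top\theta^*$ with $\theta^*=\int\psi_h^*V\,dq$ and $\|\theta^*\|_2\le\kappa$. Choose $\theta\in\Theta$ within $1/n$ of $\theta^*$. Then $(\phi_h^*)^\top\theta+1/n\in[u,u+2/n]$, and clipping preserves this. ∎

**Lemma B.2.** *Step 2(a) adds $J<n$ functions $g_1,\dots,g_J$, and $\sum_j(\hat\rho_h^t(g_j)+\eta)\le2\ell$.*

*Proof.* We have $0\le g/w\le1$, and $\log(1+x)\ge x/2$ on $[0,1]$. So adding $g_j$ raises $\hat\mu_h(\log w)$ by at least $(\hat\rho_h^t(g_j)+\eta)/2$. After $J$ additions, $w\le1+J$, and therefore
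$$\sum_{j\le J}\big(\hat\rho_h^t(g_j)+\eta\big)\le2\log(1+J).$$
At $J=n$ this would give $L\le2\log(1+n)$, contradicting $L\ge2\log(3n)$. ∎

### B.2 Proof of Lemma 5.2

Note that $|\mathcal T|e^{-L}\le|\mathcal G|^2e^{-L}\le\delta/(8HT)$. We use four events.

1. For all $t,h$ and $g\in\mathcal T$, we have $\rho_h^t(g)\le2(\hat\rho_h^t(g)+\eta)$ and $\hat\rho_h^t(g)\le2\rho_h^t(g)+\eta$. By Lemma C.1, applied conditionally on $\pi^t$, this fails with probability at most $\delta/4$.

2. We have $\mu_h(g/w)\le2(\hat\mu_h(g/w)+\eta)$ whenever $g\in\mathcal T$ and $w-1$ is a sum of fewer than $n$ members of $\mathcal T$. This is trivial for $h=1$. Since $0\in\mathcal T$, there are at most $|\mathcal T|^n$ such functions $g/w$. Apply Lemma C.1 to their action averages, with $n^2$ samples and $x=nL$. The failure probability is at most $\delta/8$.

3. For all $t,h$, we have $\rho_h^t(\zeta_h^t)\le6\eta$. The policy $\pi^t$ and all weights $w_h^t$ are determined before $\mathcal D^t$ is drawn. Given them, $V_{h+1}^t$ lies in a fixed set of at most $|\mathcal G|$ functions. Lemmas B.1 and C.2, with a union bound over this set, give failure probability at most $\delta/8$.

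4. For all $h$, we have $T^{-1}\sum_t\rho_h^t(\hat\zeta_h)\le6\eta$. Here $\hat V_{h+1}$ lies in a deterministic set of at most $|\mathcal G|$ functions. Lemma C.2 on the pooled data gives failure probability at most $\delta/8$.

Assume that all four hold. The first event and Lemma B.2 give $\rho_h^t(w_h^t)\le1+4\ell\le5\ell$. The first two events and the stopping rule of Step 2(a) give, for all $g\in\mathcal T$,
$$\mu_h(g/w_h^t)\le2\hat\rho_h^t(g)+4\eta\le4\rho_h^t(g)+6\eta.$$

Take any $f\in\mathcal G$, and take $u,f^\circ$ as in Lemma B.1. Since $\mathsf d(f^\circ,u)\le2/n$, each of $\mathsf d(f,u)$ and $\mathsf d(f,f^\circ)$ is at most twice the other plus $4/n$. Using $w_h^t\ge1$ and $1/n\le\eta$, we obtain
$$\mu_h\big(\mathsf d(f,u)/w_h^t\big)\le16\,\rho_h^t\big(\mathsf d(f,u)\big)+48\eta.\tag{3}$$
With the third event, (3) gives $\mu_h(\zeta_h^t/w_h^t)\le144\eta$. Averaging (3) over $t$ and using the fourth event gives $\mu_h(\hat\zeta_h/\bar w_h)\le144\eta$. Lemma B.1 and $\kappa A\eta=\alpha^2/H$ finish the proof. ∎

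### B.3 Proof of Lemma 5.3

For $x,y\ge0$, Young's inequality gives
$$x\le(1+1/H)\,y+2H\,\mathsf d(x,y).\tag{4}$$

**On-policy values.** By (4) and Lemma 5.2,
$$\mathbb E_{\pi^t}V_h^t\le\rho_h^t(f_h^t+\alpha w_h^t)\le(1+1/H)\,\mathbb E_{\pi^t}V_{h+1}^t+12H\eta+5\alpha\ell.$$
Since $H\eta\le\alpha^2\le\alpha$, unrolling gives $V_1^t(s_1)\le47H\alpha\ell$ for every $t$.

**Geometric means.** Write $\mathrm{GM}$ for the pointwise geometric mean over $t\in[T]$. Let $\tilde Q_h^t=\min\{1,u_h^t+\alpha w_h^t\}$, and define
$$W_h=\mathrm{GM}(V_h^t),\quad U_h=\mathrm{GM}(\tilde Q_h^t),\quad G_h=\mathrm{GM}(u_h^t),\quad\xi_h=\frac1T\sum_t\frac{2H\zeta_h^t}{\alpha w_h^t}.$$
The previous paragraph and Lemma 5.2 give, for every $\pi$,
$$W_1(s_1)\le47H\alpha\ell,\qquad\mathbb E_\pi\sum_h\xi_h\le288H\alpha.\tag{5}$$

The update in Step 2(c) telescopes to $\prod_tQ_h^t(s,a)/V_h^t(s)=A\,\pi_h^{T+1}(a|s)\le A$. Hence $\mathrm{GM}(Q_h^t)\le e^{1/H}W_h$. Also, (4) gives $\tilde Q_h^t\le\big(1+1/H+2H\zeta_h^t/(\alpha w_h^t)\big)Q_h^t$. Together these yield, for every action,
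$$U_h(s,a)\le e^{2/H+\xi_h(s,a)}\,W_h(s).\tag{6}$$

**A Bellman inequality.** We claim that
$$U_h(z)\le1/e\quad\Longrightarrow\quad U_h(z)\ge\mathbb P_hW_{h+1}(z)+\alpha\bar w_h(z)/\ell^2.\tag{7}$$
Hölder's inequality gives $\mathbb P_hW_{h+1}\le G_h$, so it suffices to bound $U_h-G_h$ from below.

Drop $h$ and $z$ from the notation. Let $E=\{t:\tilde Q^t<1\}$, which is nonempty, and let $\vartheta=|E|/T$. Write $\mathrm{GM}_E$ for the geometric mean over $E$. Since $\tilde Q^t\ge\alpha\ge1/n$,
$$1/e\ge U=\mathrm{GM}_E(\tilde Q^t)^\vartheta\ge n^{-\vartheta}.$$
Thus $\vartheta\ge1/\ell$ and $\mathrm{GM}_E(\tilde Q^t)\le U$. Two applications of the AM–GM inequality give
$$\frac GU\le\frac1T\sum_t\frac{u^t}{\tilde Q^t}\le1-\frac1T\sum_{t\in E}\frac{\alpha w^t}{\tilde Q^t}\le1-\frac{\vartheta\alpha\,\mathrm{GM}_E(w^t)}U.$$
Finally, $\mathrm{GM}_E(w^t)\ge|E|/\sum_{t\in E}(1/w^t)\ge\vartheta\bar w$. So $U-G\ge\vartheta^2\alpha\bar w$, which proves (7).

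**Stopping.** Let $\tau$ be the first $h$ with $U_h(z_h)>1/e$ or $\sum_{j\le h}\xi_j(z_j)>1$. Set $\tau=H+1$ if there is none. Let
$$\Gamma_h=\exp\Big(-\sum_{j\le h}\big(2/H+\xi_j(z_j)\big)\Big),\qquad\Gamma_0=1.$$
Then $\Gamma_h\ge e^{-3}$ for $h<\tau$. By (6) and (7),
$$\mathbb E_\pi[\mathbf 1_{\tau\ge h}\Gamma_{h-1}W_h]\ge\mathbb E_\pi[\mathbf 1_{\tau=h}\Gamma_hU_h]+\mathbb E_\pi\big[\mathbf 1_{\tau>h}\big(\Gamma_hW_{h+1}+e^{-3}\alpha\bar w_h/\ell^2\big)\big].$$
Summing over $h$ gives
$$W_1(s_1)\ge\mathbb E_\pi[\mathbf 1_{\tau\le H}\Gamma_\tau U_\tau]+e^{-3}\ell^{-2}\,\mathbb E_\pi\sum_{h<\tau}\alpha\bar w_h.$$

If $\tau\le H$ and $\sum_{h\le H}\xi_h\le1$, then $\Gamma_\tau U_\tau\ge e^{-4}$. Markov's inequality now gives $\Pr_\pi(\tau\le H)\le e^4W_1(s_1)+\mathbb E_\pi\sum_h\xi_h$. The last display also gives $\mathbb E_\pi\sum_{h<\tau}\alpha\bar w_h\le e^3\ell^2W_1(s_1)$. The lemma follows from (5). ∎

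### B.4 Proof of Theorems 3.3 and 4.1

The error bound is trivial if $\alpha>1$. So assume $\alpha\le1$ and the event of Lemma 5.2. The prediction error satisfies
$$\mathrm{err}_h:=|\hat f_h-\mathbb P_h\hat V_{h+1}|\le2\sqrt{\hat\zeta_h}\le\alpha\bar w_h+\frac{\hat\zeta_h}{\alpha\bar w_h}.$$

Let $\sigma$ consist of $\hat\nu$ and a Markov best response to it. Put $X_h=(V_h^\sigma/H-\hat V_h)_+$. The saddle-point property gives $\hat V_h(s)\ge\mathbb E_\sigma[\hat Q_h\mid s_h=s]$. Where $\hat Q_h=1$, we have $Q_h^\sigma/H-\hat Q_h\le0$. Elsewhere this difference is at most $\mathrm{err}_h+\mathbb P_hX_{h+1}$. Therefore
$$X_h(s)\le\mathbb E_\sigma\big[\min\{1,\ \mathrm{err}_h+\mathbb P_hX_{h+1}\}\mid s_h=s\big].\tag{8}$$

Now let $\sigma$ consist of $\hat\pi$ and a Markov best response to it, and put $X_h=(\hat V_h-V_h^\sigma/H)_+$. Then (8) holds again, because $\hat V_h(s)\le\mathbb E_\sigma[\hat Q_h\mid s_h=s]$ and $\hat Q_h\le r_h/H+\hat f_h$.

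In both cases, unroll (8) until $\tau$ and use the bound $1$ at $\tau$. Lemmas 5.2 and 5.3 give
$$X_1(s_1)\le\Pr\nolimits_\sigma(\tau\le H)+\mathbb E_\sigma\sum_{h<\tau}\alpha\bar w_h+144\alpha\lesssim H\alpha\ell^3.$$
The equilibrium gap is at most $H$ times the sum of the two values of $X_1(s_1)$. It is thus $\mathcal O(H^2\alpha\ell^3)=\mathcal O\big(\ell^3\sqrt{\kappa AH^5L/n}\big)$. For an MDP, this gap is the suboptimality of $\hat\pi$. Solving for $n$ and using $K=2Tn$ gives the episode bounds.

By Lemma B.2, the optimization queries cost $\mathcal O(Tn)$ per step and return $\mathcal O(Tn)$ encoders. Each is evaluated on at most $K+1$ environment states of that step and, in one batch, on the negative samples. The budget is therefore $\mathcal O(HK^2)$.

For the converse in Theorem 4.1, let the player with more actions control $\mathcal M_I$, and give the other player no influence. Replace $r$ by $1-r$ if the controlling player minimizes. The equilibrium gap equals that player's suboptimality, so Theorem 3.1 applies. ∎

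## C Other Supporting Lemmas

Both lemmas are standard. We include proofs to fix the constants.

**Lemma C.1.** *Let $\bar X$ be the average of $m$ independent copies of $X\in[0,1]$. Each of the bounds $\mathbb EX\le2(\bar X+x/m)$ and $\bar X\le2\mathbb EX+x/m$ fails with probability at most $e^{-x}$.*

*Proof.* Convexity gives $\mathbb Ee^{-X}\le e^{-\mathbb EX/2}$ and $\mathbb Ee^X\le e^{2\mathbb EX}$. Apply Markov's inequality to the products. ∎

**Lemma C.2.** *Let $(z_i,y_i)_{i\le m}$ be an adapted sequence with $m\ge n$. Suppose $z_i$ has conditional law $\rho_i$ given the past, and $y_i\in[0,1]$ has conditional mean $u(z_i)$ given the past and $z_i$. Suppose $u\le f^\circ\le u+2/n$ for some $f^\circ\in\mathcal G$. Then with probability at least $1-|\mathcal G|e^{-L}$, every minimizer $f\in\mathcal G$ of $\sum_i[f(z_i)-y_i\log f(z_i)]$ satisfies $m^{-1}\sum_i\rho_i(\mathsf d(f,u))\le6\eta$.*

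*Proof.* For fixed $f$, let $X_i(f)=\frac12[f-u-y_i\log(f/u)](z_i)$. If $u(z_i)=0$, then $y_i=0$ almost surely, and the last term is read as zero. Since $c^y\le1+y(c-1)$ for $y\in[0,1]$,
$$\mathbb E[e^{-X_i(f)}\mid\text{past},z_i]\le e^{(u-f)/2+\sqrt{uf}-u}=e^{-\mathsf d(f,u)/2}\le1-\tfrac13\mathsf d(f,u).$$
So $\exp\sum_i\big[\tfrac13\rho_i(\mathsf d(f,u))-X_i(f)\big]$ has mean at most one. With the stated probability, all $f\in\mathcal G$ therefore satisfy
$$\tfrac13\sum_i\rho_i(\mathsf d(f,u))\le\sum_iX_i(f)+L.$$
For a minimizer, $\sum_iX_i(f)\le\sum_iX_i(f^\circ)\le m/n$. The average error is thus at most $3/n+3L/m\le6\eta$. ∎
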